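# One-Shot Federated Conformal Prediction on Trees: How Many Scores Must a Link Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot federated conformal prediction when messages reach the server through a tree of relays, and each link carries at most $r$ calibration scores. We define an iterated quantile-of-quantiles estimator that is valid for every distribution. On any tree, it matches the accuracy of centralized calibration, constant included, once $r$ is large compared with the square root of the mean depth. We then prove a matching lower bound, which holds even if the nodes may also send arbitrarily many bits. On a complete tree of depth $L$, with fixed fan-in and fixed local sample size, the optimal excess coverage is the centralized one multiplied by $\exp(\Theta(L/r^2))$, up to constants. Every fixed $r$ therefore loses a power of the sample size, and with $m$ agents, of order $\sqrt{\log m}$ scores per link are necessary and sufficient.

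## 1. Introduction

Conformal Prediction (CP) turns a point predictor into a prediction set by computing a quantile of calibration scores. When $m$ agents hold $n$ scores each, Humbert et al. (2023) show that one message per agent is enough. In their method, FedCP-QQ, every agent reports one local quantile and the server keeps a quantile of the reports. With well-chosen orders, the coverage is within $\mathcal O(1/\sqrt{mn})$ of its target, as if the data had been pooled (Humbert et al., 2024).

This requires the server to receive all $m$ reports. Large federated systems and sensor networks instead aggregate along a tree, in which each relay compresses what it receives (Greenwald and Khanna, 2004; Liu et al., 2020). A sum passes through a tree without loss, but a quantile does not. The obvious extension of FedCP-QQ takes a quantile of quantiles of quantiles, and so on. For medians of groups of three, its error with $N$ scores is of order $N^{-0.37}$ rather than $N^{-1/2}$ (Rousseeuw and Bassett, 1990).

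We ask whether this loss can be avoided. *How many scores must each link carry for a single pass through the tree to be as accurate as centralized calibration?*

**Contributions.** We extend the quantile-of-quantiles to trees and to $r$ scores per link, and give the exact law of its coverage (Theorem 3.3). The estimator is asymptotically as accurate as split CP on any tree whose mean depth is $o(r^2)$. On a complete tree of depth $L$, it loses at most a factor $\exp(\mathcal O(L/r^2))$ (Theorem 3.4). Our main result is that this dependence on $L$ and $r$ is optimal among all protocols that forward scores, whatever finite side information they attach (Theorem 4.3). This gives the exact condition under which the tree costs nothing (Corollary 4.4).

## 2. Background and Related Work

### 2.1. Split CP and the Quantile-of-Quantiles

Fix a score function $s$, built from a predictor trained on separate data. The calibration scores $S_1,\dots,S_N$ and the test score $s(X,Y)$ are i.i.d. with unknown c.d.f. $F$. A threshold $\widehat q$ defines the set $\widehat{\mathcal C}(x)=\{y:s(x,y)\le\widehat q\}$. Its coverage given the calibration data is
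$$\Gamma\triangleq F(\widehat q).$$
Throughout, $\alpha\in(0,1)$ and $\beta\in(0,1/2)$ are fixed. We write $p=1-\alpha$ and $z=\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard normal c.d.f.

A method is *valid* if $\mathbb P(\Gamma\ge p)\ge1-\beta$ for every $F$. Its *excess coverage* $\Delta$ is the smallest $w\ge0$ such that $\mathbb P(\Gamma\le p+w)\ge1-\beta$ for every continuous $F$. This is the criterion of Humbert et al. (2024).

Split CP takes for $\widehat q$ an order statistic of the pooled scores (Papadopoulos et al., 2002). For continuous $F$, the coverage then has a Beta law (Wilks, 1941; Vovk, 2012), and the best valid order has excess coverage $(1+o(1))\Delta_N$, where
$$\Delta_N\triangleq2z\sqrt{\alpha(1-\alpha)/N}.$$
FedCP-QQ takes the $k$-th smallest of the agents' $\ell$-th smallest scores. Its marginal coverage is at least a distribution-free number $M_{\ell,k}$ (Humbert et al., 2023, Theorem 3.2).

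### 2.2. Related Work

The closest guarantee is the bound $\Delta=\mathcal O(\Delta_N)$ of Humbert et al. (2024), for agents linked directly to the server. Other federated CP methods address heterogeneous data (Lu et al., 2023; Vejling et al., 2026), or handle general graphs with many rounds of communication (Wen et al., 2025).

Iterated medians are known as the *remedian* (Rousseeuw and Bassett, 1990). For wide groups, each additional level multiplies the variance by $\pi/2$ (see Labo, 2024). These results describe one estimator, with $r=1$.

Mergeable quantile summaries work on any tree and any input (Greenwald and Khanna, 2004; Agarwal et al., 2013; Karnin et al., 2016). Their guarantees need at least of order $\sqrt N$ scores per link to reach accuracy $\Delta_N$. The corresponding lower bounds use adversarial inputs (Cormode and Veselý, 2020), and so do not apply to i.i.d. scores. Random inputs have been studied for streams, which correspond to a path (Munro and Paterson, 1980; Guha and McGregor, 2009).

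Finally, Kanoria and Montanari (2011) and Jain et al. (2019) show that messages from a bounded alphabet lose information on deep trees. Their lower bounds depend on the size of the alphabet, whereas our messages contain real scores and any number of bits. We know of no earlier lower bound for this setting.

## 3. Quantile-of-Quantiles on a Tree

### 3.1. Setup and Objective

The network is a rooted tree. Its leaves are the agents, who hold $N$ scores in total, and its root $o$ is the server. The *mean depth* $D$ is the number of links between a score's owner and the server, averaged over the $N$ scores. We denote by $\mathcal T_{b,L,n}$ the complete $b$-ary tree of depth $L$ with $n$ scores per agent, where $b\ge2$. It has $m=b^L$ agents and $N=mn$ scores.

**Definition 3.1 (Protocol).** In an *$r$-score protocol*, every node other than the server sends one message to its parent, after hearing from its children. The message contains at most $r$ of the scores held by the node, and a side message from a finite alphabet of arbitrary size. The server outputs one of the scores it received, or $+\infty$. Each decision is a measurable function of what the node holds and of a shared random seed with finitely many values. The protocol is *comparison-based* if each decision depends on the held scores only through their ordering.

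Some restriction on the real numbers sent is needed, since one arbitrary real can encode a whole data set. Our objective is to determine $\Delta^*(r)$, the infimum of the excess coverage over valid $r$-score protocols on a given tree.

### 3.2. The Method: FedCP-TQ

In our method, FedCP-TQ (for *Tree of Quantiles*), each node forwards $r$ weighted quantiles of the scores it holds. It is convenient to regard each score as a child of its owner.

**Definition 3.2 (Tree of quantiles).** For a score $S_i$ and $y\in\mathbb R$, let $K_i(y)=\mathbf 1\{S_i\le y\}$ and $B_i(y)=K_i(y)-p$. Each node $v$ forms the nondecreasing step function
$$A_v(y)=\sum_{c\text{ child of }v}B_c(y).$$
A node $v\ne o$ has cut points $a_{v,1}<\dots<a_{v,r_v}$, with $r_v\le r$, and values $x_v(0)<\dots<x_v(r_v)$. It sends the scores
$$Q_{v,k}=\min\{y:A_v(y)\ge a_{v,k}\},\qquad k=1,\dots,r_v,$$
and its parent sets $K_v(y)=\#\{k:Q_{v,k}\le y\}$ and $B_v(y)=x_v(K_v(y))$. The server has one cut point $a$ and outputs $\widehat q=\min\{y:A_o(y)>a\}$, with $\min\emptyset=+\infty$.

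A repeated score is sent once, with its multiplicity. Since $K_v(y)=\#\{k:a_{v,k}\le A_v(y)\}$, the quantities $A_v(y)$, $K_v(y)$ and $B_v(y)$ are fixed nondecreasing functions of the $N$ indicators $K_i(y)$. We drop $y$ and write $\mathbb P_t$ for their law when the indicators are i.i.d. Bernoulli$(t)$. The parameters are chosen under $\mathbb P_p$, without looking at the data.

> **Algorithm 1 (FedCP-TQ).**
> 1. From the leaves upward, for each $v\ne o$:
>    - Take the cut points $-\|A_v\|_4\cot\frac{\pi k}{r+1}$, $k=1,\dots,r$, where $\|A_v\|_4=(\mathbb E_pA_v^4)^{1/4}$.
>    - Delete cut points until every cell has positive probability, without changing the induced partition of the support of $A_v$.
>    - Set $x_v(k)=\mathbb E_p[A_v\mid K_v=k]$.
> 2. Let $a$ be the smallest number such that $\mathbb P_p(A_o>a)\le\beta$.
> 3. Run Definition 3.2 on the scores.

Step 1 uses two classical ideas from quantization: cells represented by their centroids (Lloyd, 1982), and a heavy-tailed grid adapted to a moment bound (Pierce, 1970).

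**Theorem 3.3.** *Let $G(t)=\mathbb P_t(A_o>a)$. For every $F$ and $t\in(0,1)$, we have $\mathbb P(\Gamma<t)\le G(t)$, with equality if $F$ is continuous. In particular, FedCP-TQ is valid on every tree, and*
$$\mathbb P\big(Y\in\widehat{\mathcal C}(X)\big)\ge1-\int_0^1G(t)\,\mathrm dt.\tag{1}$$

The proof is in Appendix A.1. The bound on $\mathbb P(\Gamma<t)$ does not depend on how the cut points are chosen, so (1) can also be used to select $a$ for a marginal guarantee.

**Particular cases.** For $L=1$ and $r=1$, with the same parameters at all agents, Definition 3.2 is the quantile-of-quantiles, and the right-hand side of (1) is $M_{\ell,k}$. For $r=1$ and median cut points, it is the remedian.

**Computation.** On $\mathcal T_{b,L,n}$, all nodes of a level share their parameters. The law of $A_v$ has $n+1$ atoms at a leaf and at most $(r+1)^b$ elsewhere. Steps 1 and 2, and each evaluation of $G$, therefore involve only $L+1$ such laws.

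### 3.3. Upper Bound on the Excess Coverage

**Theorem 3.4.** *Let $\Delta$ be the excess coverage of FedCP-TQ.*

*(i) Along any sequence of trees with $N\to\infty$ and $D/r^2\to0$, we have $\Delta\le(1+o(1))\Delta_N$.*

*(ii) Along any sequence of trees $\mathcal T_{b,L,n}$ with $N\to\infty$ and $r\to\infty$,*
$$\Delta\le(1+o(1))\,\Delta_N\exp(C_\alpha L/r^2),$$
*where $C_\alpha$ depends only on $\alpha$.*

Appendix A.2 contains the proof. Part (i) allows any shape of tree and unequal local sample sizes. Part (ii) allows $L$ to be arbitrarily large compared with $r$.

## 4. Lower Bound for All Protocols

A general protocol can do much more than forward quantiles. It can report every comparison it has made, and it can keep the scores whose positions happen to be best known. We show that this does not change the order of the loss.

### 4.1. The Coverage Cannot Concentrate

For a comparison-based protocol, the law of $\Gamma$ is the same for all continuous $F$. It is a mixture of Beta laws, with a possible atom at $1$.

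**Theorem 4.1.** *For every comparison-based $r$-score protocol on $\mathcal T_{b,L,n}$, the density of $\Gamma$ at any $u\in(0,1)$ is at most*
$$\sqrt{\frac N{2u(1-u)}}\;\Big(1+\frac1{3000\,b\,r^2}\Big)^{-(L-h_0)_+/2},\qquad h_0=\Big\lceil8\log\frac n{u(1-u)}\Big\rceil.$$

The proof, in Appendix A.3, has the following idea. Suppose that a node at height $h$ cannot locate the target quantile more precisely than $\tau_h$. Then its $r$ scores usually miss an interval of length about $\tau_h/r$ around the target. When they do, the message says nothing about how mass is distributed inside that interval. Each level thus creates uncertainty at its own scale. These contributions are orthogonal, and each increases the variance by a fraction of order $1/r^2$. The delicate point is to show that the rare messages that do hit the interval cannot carry enough information to compensate.

The next statement removes the restriction to comparisons.

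**Proposition 4.2.** *For every $r$-score protocol and every $\eta>0$, there are a comparison-based $r$-score protocol and a continuous $F$ under which the two outputs agree with probability at least $1-\eta$.*

The proof (Appendix A.4) adapts a standard use of Ramsey's theorem (Moran et al., 1985).

### 4.2. Main Result: the Optimal Excess Coverage

**Theorem 4.3.** *There are $c,C>0$, depending only on $\alpha$, $\beta$ and $b$, such that on $\mathcal T_{b,L,n}$, for all $L,n,r\ge1$,*
$$c\,\exp\Big(\frac{c\,(L-8\log n)_+}{r^2}\Big)\le\frac{\Delta^*(r)}{\Delta_N}\le C\exp\Big(\frac{CL}{r^2}\Big).$$

For fixed $n$ and $r$, the optimal rate is therefore $N^{-1/2+\Theta(1/r^2)}$. No fixed number of scores gives the centralized rate, although one score per agent does so when there are no relays.

**Corollary 4.4.** *Fix $b$, and let $m=b^L\to\infty$ with $\log n=o(\log m)$. Then:*

*(i) $\Delta^*(r)=\mathcal O(\Delta_N)$ if and only if $r/\sqrt{\log m}$ is bounded away from $0$.*

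*(ii) $\Delta^*(r)/\Delta_N\to1$ if and only if $r/\sqrt{\log m}\to\infty$. In that case FedCP-TQ attains the limit.*

Both results are proved in Appendix A.5.

## 5. Discussion

On a deep complete tree, matching centralized calibration requires a number of scores per link that grows like the square root of the depth. An iterated quantile-of-quantiles achieves this with finite-sample validity. Adaptive selection and side information cannot improve the order $L/r^2$ of the exponent.

Our study is theoretical, and we have not optimized the constants. Three questions remain. First, the lower bound is informative only when $L>8\log n$, and agents with much larger samples may need fewer scores. Second, the mean depth gives a sufficient condition on every tree, but we do not claim that it is necessary on unbalanced ones such as paths. Third, the best constant in the exponent is unknown.

# Appendix

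## A. Proofs

### A.1. Proof of Theorem 3.3

We have $\{\widehat q\le y\}=\{A_o(y)>a\}$, and the $K_i(y)$ are i.i.d. Bernoulli$(F(y))$. Hence $\mathbb P(\widehat q\le y)=G(F(y))$. The polynomial $G$ is nondecreasing on $[0,1]$, because $A_o$ is nondecreasing in the indicators. With $y_t=\inf\{y:F(y)\ge t\}$,
$$\mathbb P(\Gamma<t)=\mathbb P(\widehat q<y_t)=G(F(y_t-))\le G(t),$$
with equality for continuous $F$. Step 2 of Algorithm 1 gives $G(p)\le\beta$, and integrating over $t$ gives (1). ∎

### A.2. Proof of Theorem 3.4

All moments are taken under $\mathbb P_p$. We write $\nu=p(1-p)$ and $\delta=4\pi^2/(r+1)^2$.

**Lemma A.1.** *For every node $v\ne o$, $\operatorname{Var}A_v-\operatorname{Var}B_v\le\delta\|A_v\|_4^2$.*

*Proof.* Rescale so that $\|A_v\|_4=1$. The function $\arctan$ maps each of the $r+1$ original cells to an interval of length $\pi/(r+1)$. If $x^*$ is the point closest to $0$ in the closure of the cell of $x$, it follows that $|x-x^*|\le\pi(1+x^2)/(r+1)$. Since $B_v=\mathbb E[A_v\mid K_v]$,
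$$\operatorname{Var}A_v-\operatorname{Var}B_v\le\mathbb E(A_v-A_v^*)^2\le\frac{\pi^2\,\mathbb E(1+A_v^2)^2}{(r+1)^2}\le\delta.\qquad∎$$

Let $T_v$ be the sum of the $B_i$ over the scores below $v$. By induction and independence of disjoint subtrees, $A_v$ is the conditional expectation of $T_v$ given the $K_c$ of its children, and $B_v=\mathbb E[T_v\mid K_v]$.

A *cut* $\mathcal V$ is a set of non-root nodes or scores that meets every path from a score to the root exactly once. The $(K_v)_{v\in\mathcal V}$ are independent and determine $A_o$. Put $T=\sum_{v\in\mathcal V}B_v$ and $I=\operatorname{Var}T$. By the tower property, $A_o$ is a conditional expectation of $T$, so
$$\mathbb E(T-A_o)^2=I-\operatorname{Var}A_o.\tag{2}$$
For $\mu>0$, set $\theta=\mu/\sqrt I$ and $t=p+\theta\nu$. Let $f_v$ be the likelihood ratio of $K_v$ under $\mathbb P_t$ with respect to $\mathbb P_p$, and define the centered remainder
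$$R_v=f_v-1-\theta B_v.$$
For a single score, $R_i=0$.

**Lemma A.2.** *Consider a sequence of trees and cuts with $I\to\infty$, $\operatorname{Var}A_o/I\to1$ and $\sum_{\mathcal V}\mathbb EB_v^4=o(I^2)$. Suppose that $\sum_{\mathcal V}\mathbb ER_v^2\to0$ for each fixed $\mu$. Then $\Delta\le(2z+o(1))\,\nu/\sqrt I$.*

*Proof.* Under $\mathbb P_p$, the fourth-moment condition gives $T/\sqrt I\Rightarrow\mathcal N(0,1)$. It also gives $\theta^2\sum B_v^2\to\mu^2$ and $\max|\theta B_v|\to0$ in probability. The $R_v$ are independent and centered, so $\sum R_v$ and $\sum R_v^2$ tend to $0$ in probability. Expanding the logarithm and using (2),
$$\sum_{v\in\mathcal V}\log f_v=\mu A_o/\sqrt I-\mu^2/2+o_P(1).$$
By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $A_o/\sqrt I$, which tends to $\mathcal N(0,1)$ under $\mathbb P_p$, tends to $\mathcal N(\mu,1)$ under $\mathbb P_t$. Thus $a/\sqrt I\to z$ and $G(t)\to\Phi(\mu-z)$. For any $\mu>2z$, this limit exceeds $1-\beta$, and Theorem 3.3 eventually gives $\Delta\le\mu\nu/\sqrt I$. ∎

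**Part (i).** Take the cut made of all the scores, so that $I=N\nu$ and all remainders vanish. If $N_v$ scores lie below $v$, Jensen's inequality gives $\mathbb EA_v^4\le\mathbb ET_v^4\le N_v\nu+3N_v^2\nu^2\le N_v^2$. Summing Lemma A.1 over the tree,
$$I-\operatorname{Var}A_o\le\delta\sum_{v\ne o}N_v=\delta ND=o(N).$$
Lemma A.2 concludes.

**Part (ii).** Subsequences with $L\le r$ are covered by part (i), so assume $L>r$. We index variables by height, with the leaves at height $0$. Let $\kappa=3+1/\nu\ge7$ and $\eta=\delta\sqrt\kappa$. Eventually $\eta\le1/10$.

*Variances.* We claim that $\mathbb EA_h^4\le\kappa(\operatorname{Var}A_h)^2$ for every $h$. This holds for the centered binomial $A_0$. If it holds at height $h$, Lemma A.1 gives $\operatorname{Var}B_h\ge(1-\eta)\operatorname{Var}A_h$. By Jensen's inequality, $B_h$ then has kurtosis at most $\kappa/0.81$. The kurtosis of $A_{h+1}$ is therefore at most
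$$\frac\kappa{0.81\,b}+3\Big(1-\frac1b\Big)\le\frac\kappa{1.62}+\frac32\le\kappa,$$
which proves the claim. With $\sigma_h^2=\operatorname{Var}B_h$, we obtain
$$\sigma_0^2\ge(1-\eta)n\nu,\qquad\sigma_{h+1}^2\ge b(1-\eta)\sigma_h^2.\tag{3}$$
Take the cut made of the $b^r$ nodes at height $H=L-r$. Then $I=b^r\sigma_H^2\to\infty$, and
$$I\ge N\nu(1-\eta)^L,\qquad1\ge\frac{\operatorname{Var}A_o}I\ge(1-\eta)^r\to1,\qquad\frac{\sum_{\mathcal V}\mathbb EB_v^4}{I^2}\le\frac\kappa{0.81\,b^r}\to0.$$

*Remainders.* We have $f_v=\mathbb E[\prod_cf_c\mid K_v]$, where $c$ ranges over the children of $v$. Expanding the product over subsets $E$ of children,
$$R_v=\mathbb E\Big[\sum_cR_c+\sum_{|E|\ge2}\prod_{c\in E}(f_c-1)\;\Big|\;K_v\Big].$$
The terms inside the brackets are orthogonal. Suppose that there are $d$ children, each with $\mathbb ER_c^2=\rho$ and $\mathbb E(f_c-1)^2=\chi\le1/d$. Then
$$\mathbb ER_v^2\le d\rho+(1+\chi)^d-1-d\chi\le d\rho+(d\chi)^2.\tag{4}$$
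Let $\mu_h=\theta\sigma_h$, so that $\mu_H^2=\mu^2b^{-r}\to0$. By (3), $n\theta^2\nu$ and all the $b\mu_h^2$ with $h<H$ are at most $\mu_H^2/0.9$, which is eventually below $1/60$.

We show by induction that $\mathbb ER_h^2\le60\mu_h^4$ for $h\le H$. At a leaf, (4) gives $\mathbb ER_0^2\le(n\theta^2\nu)^2\le\mu_0^4/0.81$. If the bound holds at $h<H$, then $\|f_h-1\|_2\le2\mu_h$, and (3) and (4) give
$$\mathbb ER_{h+1}^2\le(60b+16b^2)\mu_h^4\le\frac{30+16}{0.81}\,\mu_{h+1}^4\le60\mu_{h+1}^4.$$
Hence $\sum_{\mathcal V}\mathbb ER_v^2\le60\mu^4b^{-r}\to0$. Lemma A.2 gives $\Delta\le(1+o(1))\Delta_N(1-\eta)^{-L/2}$. The result follows with $C_\alpha=4\pi^2\sqrt\kappa$. ∎

### A.3. Proof of Theorem 4.1

By conditioning on the seed, we may assume that the protocol is deterministic. We may also assume that the scores $U_1,\dots,U_N$ are uniform on $(0,1)$. A leaf *holds* its own scores, and any other node holds the scores sent by its children. We say that the server sends its output. The *transcript* of $v$ lists, for $v$ and every node below it, the indices of the held scores in increasing order of score. It determines all the decisions of these nodes.

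**Scales.** Fix $u\in(0,1)$, and now let $\nu=u(1-u)$. Fix $0<\gamma\le\nu/n$. Put $\varepsilon=1/(200b)$ and $\lambda=b^{-2/5}\le4/5$, and define
$$\tau_0^2=\frac\nu{2n},\qquad s_h=\varepsilon\min\Big\{\gamma\lambda^h,\frac{\tau_h}r\Big\},\qquad\tau_{h+1}^2=\frac1b\Big(\tau_h^2+\frac{s_h^2}{15\varepsilon}\Big).\tag{5}$$
Since $(1+\varepsilon/15)b^{-1/5}\le e^{-1/8}$, we have $\tau_{h+1}^2\le e^{-1/8}\lambda^2\tau_h^2$. It follows that $s_{h+1}\le\lambda s_h$. It also follows that $s_h=\varepsilon\tau_h/r$ for all $h\ge h_\gamma\triangleq\lceil8\log(\tau_0^2/\gamma^2)\rceil$. Therefore
$$\tau_L^2\ge\frac\nu{2N}\Big(1+\frac1{3000\,b\,r^2}\Big)^{(L-h_\gamma)_+}.\tag{6}$$
The intervals $J_h=(u-s_h,u+s_h)$ are nested, and $s_0\le\min(u,1-u)/2$.

**Clusters.** A node at height $h$ is *active* if it sends at least one score lying in $J_h$. For $v$ at height $h$, split the indices $i$ below $v$ with $U_i\in J_h$ into two sets:

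- $C_v$ contains those for which every node on the path from the owner of $i$ to $v$, both ends included, is active;
- $C'_v$ contains the others.

We write $Z_v=|C_v|$. A score in $J_h$ that is sent by $v$ makes its whole path active. Hence **$v$ sends no score of $C'_v$**.

**Lemma A.3.** *Let $v$ be at height $h$, and let $E$ be either $C_v$ or $C'_v$. Condition on the transcript of $v$, on the set $E$, and on all the $U_i$ with $i\notin E$. Then $\{U_i:i\in E\}$ is distributed as an unordered sample of $|E|$ independent uniform points of $J_h$.*

*Proof.* Suppose that $U_i,U_j\in J_h$ are held by the same node $w$ in the subtree of $v$. The nodes strictly below $w$ on their paths are active, because they sent $U_i$ or $U_j$. From $w$ upward the two paths coincide. Thus $i$ and $j$ are both in $C_v$ or both in $C'_v$.

Now replace $(U_i)_{i\in E}$ by any points of $J_h$ in the same relative order. If two scores are held by a common node of the subtree and exactly one belongs to $E$, the other lies outside $J_h$, so their order is unchanged. All other pairs keep their order as well. By induction from the leaves, the transcript is unchanged. Membership of each score in $J_0,\dots,J_h$ is also unchanged, and hence so are the active nodes of the subtree and the set $E$.

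Consequently, the event that fixes the transcript, the set $E$ and the order within $E$ is a product. One factor is an event on the other coordinates, and the other is a full ordered simplex of $J_h^E$. The conditional law is uniform on this simplex. ∎

**Orthogonal perturbations.** For $h\ge0$, let
$$\psi_h=\frac{\mathbf 1_{(u-s_h,\,u-s_{h+1}]}-\mathbf 1_{[u+s_{h+1},\,u+s_h)}}{s_h-s_{h+1}},\qquad\text{and let}\qquad\psi_{-1}=\frac{\mathbf 1_{(0,\,u-s_0]}}{u-s_0}-\frac{\mathbf 1_{[u+s_0,\,1)}}{1-u-s_0}.$$
For every $h\ge-1$, the function $\psi_h$ has integral $0$, vanishes on $J_{h+1}$, and satisfies $\int_0^y\psi_h=1$ for $y\in J_{h+1}$. Given a node $v$ at height $H$, define
$$W_{-1}=\sum_{i\text{ below }v}\psi_{-1}(U_i),\qquad W_h=\sum_w\sum_{i\in C_w}\psi_h(U_i)\quad(0\le h<H),$$
where $w$ ranges over the $b^{H-h}$ descendants of $v$ at height $h$.

**Lemma A.4.** *Suppose that $\mathbb EZ_w\le3\varepsilon$ for all nodes $w$ strictly below $v$. Let $Q$ be the $k$-th smallest score sent by $v$, or $+\infty$ if there is none, and let $G(y)=\mathbb P(Q\le y)$. For $y\in J_H$,*
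$$G'(y)\le\frac1{2\tau_H}.\tag{7}$$
*Moreover, for every bounded measurable function $\varphi$,*
$$G'(y)^2\,\big(\tau_H^2-b^{-H}\tau_0^2\big)\le\mathbb E\big(\mathbf 1\{Q\le y\}-\varphi(W_{-1})\big)^2.\tag{8}$$

*Proof.* The rank of $Q$ among the scores below $v$ is independent of their order statistics, so $G$ is a polynomial on $[0,1]$.

*Step 1: each $W_h$ represents the density.* Give the scores the density $1+\theta\psi_h$, for small $\theta$. Because the protocol uses only comparisons, the probability of $\{Q\le y\}$ becomes $G(y+\theta\int_0^y\psi_h)=G(y+\theta)$. Differentiating at $\theta=0$,
$$G'(y)=\mathbb E\Big[\mathbf 1\{Q\le y\}\sum_{i\text{ below }v}\psi_h(U_i)\Big].$$
For $h\ge0$, this sum differs from $W_h$ by the terms $\sum_{i\in C'_w}\psi_h(U_i)$. Under the conditioning of Lemma A.3 with $E=C'_w$, such a term is centered. Under the same conditioning $Q$ is fixed, since $w$ sends no score of $C'_w$. Therefore
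$$G'(y)=\mathbb E\big[\mathbf 1\{Q\le y\}\,W_h\big],\qquad h=-1,\dots,H-1.\tag{9}$$

*Step 2: orthogonality.* Let $w$ be at height $h\ge0$, and condition as in Lemma A.3 with $E=C_w$. The term $\sum_{i\in C_w}\psi_h(U_i)$ is centered. For $g<h$, the variable $W_g$ is fixed: the clusters at height $g$ are determined, and the unspecified scores lie in $J_h$, where $\psi_g$ vanishes. Hence the $W_h$ are centered and pairwise orthogonal. Those with $h\ge0$ are also orthogonal to $\varphi(W_{-1})$.

*Step 3: norms.* We have $\mathbb EW_{-1}^2\le2nb^H/\nu=b^H/\tau_0^2$. For $h\ge0$, Lemma A.3 and the independence of disjoint subtrees give
$$\mathbb EW_h^2=\frac{\sum_w\mathbb EZ_w}{s_h(s_h-s_{h+1})}\le\frac{15\,\varepsilon\,b^{H-h}}{s_h^2}.$$
By (5), the reciprocals of these $H+1$ upper bounds sum to $\tau_H^2$.

Using (9), Bessel's inequality for $\mathbf 1\{Q\le y\}-1/2$ gives $G'(y)^2\tau_H^2\le1/4$, which is (7). Bessel's inequality for $\mathbf 1\{Q\le y\}-\varphi(W_{-1})$ and the family $(W_h)_{h\ge0}$ gives (8). ∎

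Using $W_{-1}$ alone would give the classical slope bound of order $\sqrt N$ (Moore and Shannon, 1956). The gain comes from the other scales, provided that the clusters stay small. We now check that they do. Write $(x)_2=x(x-1)$ and $(x)_3=x(x-1)(x-2)$.

**Lemma A.5.** *Every node $v$ satisfies $\mathbb P(Z_v>0)\le\varepsilon$ and $\mathbb E(Z_v)_3\le\varepsilon$. Consequently, $\mathbb EZ_v\le3\varepsilon$ and $\mathbb E(Z_v)_2\le3\varepsilon$.*

*Proof.* The consequence holds because $x$ and $(x)_2$ are both at most $2\cdot\mathbf 1\{x>0\}+(x)_3$ for integers $x\ge0$. We prove the first two bounds by induction on the height $H$ of $v$.

Lemma A.4 applies to $v$, its hypothesis being empty when $H=0$. A union bound over the $r$ scores gives
$$\mathbb P(Z_v>0)\le\mathbb P(v\text{ is active})\le r\cdot\frac{2s_H}{2\tau_H}\le\varepsilon.$$
If $H=0$, then $Z_v$ is at most the number of the agent's scores in $J_0$, so $\mathbb E(Z_v)_3\le(2ns_0)^3\le\varepsilon$.

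If $H\ge1$, every index of $C_v$ belongs to $C_c$ for some child $c$, and its score lies in $J_H$. By Lemma A.3, given the sizes $Z_c$, the number of such indices is binomial with parameters $\sum_cZ_c$ and $s_H/s_{H-1}\le\lambda$. The $Z_c$ are independent, so
$$\mathbb E(Z_v)_3\le\lambda^3\,\mathbb E\Big(\sum_cZ_c\Big)_3\le\lambda^3\big(b\varepsilon+3b^2(3\varepsilon)^2+b^3(3\varepsilon)^3\big)\le1.14\,b^{-1/5}\varepsilon\le\varepsilon.\qquad∎$$

Lemma A.4 thus applies to the server. Take $y=u$ and $\gamma=\nu/n$, for which $h_\gamma\le h_0$. Combining (6) and (7) proves Theorem 4.1. ∎

### A.4. Proof of Proposition 4.2

For $k\le N$, color each increasing $k$-tuple of reals by a table of decisions. The table records what every node would do when holding these scores, for every arrangement of them, all side messages and every seed. This is a measurable coloring with finitely many colors.

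Draw independent points $V_j$, uniform on $(2j,2j+1)$, for $j\in\mathbb N$. By Lebesgue's density theorem, almost surely every increasing tuple of these points is a density point of its color class. Fix such a sequence. By Ramsey's theorem, it has an infinite subsequence on which, for each $k\le N$, all $k$-tuples have the same color. These constant tables define a comparison-based protocol.

Let $F$ be uniform on the union of the intervals of radius $\zeta$ around $M$ points of the subsequence. The scores fall in distinct intervals with probability at least $1-N^2/M$. Given this event, the probability that every tuple of scores has the constant color tends to $1$ as $\zeta\to0$. When it does, the two protocols take the same decisions. It remains to take $M$ large and then $\zeta$ small. ∎

### A.5. Proofs of Theorem 4.3 and Corollary 4.4

**Lower bound of Theorem 4.3.** Consider a valid protocol with excess coverage $\Delta\le\alpha/2$. For every continuous $F$, it satisfies $\mathbb P(p\le\Gamma\le p+\Delta)\ge1-2\beta$. By Proposition 4.2, comparison-based protocols satisfy this inequality up to an arbitrarily small error. On $[p,p+\alpha/2]$, the product $u(1-u)$ is bounded below and $h_0\le8\log n+\mathcal O(1)$. Integrating the density bound of Theorem 4.1 over $[p,p+\Delta]$ gives the claim. If $\Delta>\alpha/2$, the claim holds for small $c$, since then $e^{cL}\le\sqrt N$.

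**Upper bound of Theorem 4.3.** By Theorem 3.4(ii), there are $r_0$ and $N_0$ such that the bound holds whenever $r\ge r_0$ and $N\ge N_0$. For $N<N_0$, use $\Delta^*(r)\le\alpha$. For $r<r_0$, relay the valid split CP threshold of a single agent. Its excess coverage is $\mathcal O(n^{-1/2})=\mathcal O(\Delta_Nb^{L/2})$, which suffices once $C\ge r_0^2\log b$ is large enough. ∎

**Proof of Corollary 4.4.** Part (i) follows from Theorem 4.3. For part (ii), Theorem 3.4(i) gives $\limsup\Delta^*(r)/\Delta_N\le1$ when $r^2/L\to\infty$. It remains to prove that the lower limit is always at least $1$, and that the ratio cannot tend to $1$ along a subsequence on which $L/r^2$ is bounded away from $0$.

By Proposition 4.2, there are comparison-based protocols whose coverage c.d.f. $G$ satisfies
$$G(p)\le\beta+o(1),\qquad G\big(p+\Delta^*(r)+o(\Delta_N)\big)\ge1-\beta-o(1).\tag{10}$$

*A testing fact.* Let $\sigma=\sqrt{p(1-p)/N}$, let $u\to p$, and let $t=u+(\mu+o(1))\sigma$ with $\mu>0$. We test uniform scores against the density equal to $t/u$ on $(0,u]$ and to $(1-t)/(1-u)$ on $(u,1)$. The test $\phi=\mathbf 1\{\widehat q\le u\}$ has size $G(u)$ and power $G(t)$. The likelihood ratio is $\Lambda=\exp(\mu\xi_u-\mu^2/2+o_P(1))$, where $\xi_u$ is the standardized number of scores below $u$.

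For $x\in\mathbb R$, put $k=e^{\mu x-\mu^2/2}$ and $\phi^*=\mathbf 1\{\Lambda>k\}$. The Neyman–Pearson identity reads
$$\mathbb E\big[|\phi^*-\phi|\,|\Lambda-k|\big]=\big(\Phi(\mu-x)-G(t)\big)-k\big(\Phi(-x)-G(u)\big)+o(1).$$
Suppose that $G(u)\le\Phi(-x)+o(1)$. Then $G(t)\le\Phi(\mu-x)+o(1)$. If moreover $G(t)\ge\Phi(\mu-x)-o(1)$, then, as the limit law of $\Lambda$ has no atom at $k$,
$$\mathbf 1\{\widehat q\le u\}-\mathbf 1\{\xi_u>x\}\to0\quad\text{in probability.}\tag{11}$$
With $u=p$ and $x=z$, the first conclusion and (10) give $\liminf\Delta^*(r)/\Delta_N\ge1$.

*Necessity.* Suppose that $\Delta^*(r)/\Delta_N\to1$ while $L/r^2$ is bounded away from $0$. By (10), the convergence (11) holds with $u=p$, $x=z$ and $\mu=2z$. By contiguity, $G(p+y\sigma)\to\Phi(y-z)$ for every $y$, and the convergence is uniform by monotonicity.

The mean value theorem gives points $u=p+y_N\sigma$, with $y_N\in[0,1]$, at which $G'(u)^2/N$ is bounded away from $0$. Pass to a subsequence with $y_N\to y$. Applying the testing fact again, with $\mu=1$, shows that (11) holds at these points $u$ with $x=z-y$.

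Now use Appendix A.3 at $u$, with $\nu=u(1-u)$ and $\gamma=\min(\nu/n,1/L)$. Then $h_\gamma=o(L)$, so by (6) the quantity $N(\tau_L^2-b^{-L}\tau_0^2)$ is bounded away from $0$. Inequality (8) at the server remains true after averaging over the seed, by Jensen's inequality. Its left-hand side is therefore bounded away from $0$.

On the other hand, $s_0\to0$, so $\psi_{-1}-(\mathbf 1_{(0,u]}-u)/\nu\to0$ in $L^2(0,1)$. Hence $\sqrt{\nu/N}\,W_{-1}-\xi_u\to0$ in $L^2$. Taking $\varphi(w)=\mathbf 1\{\sqrt{\nu/N}\,w>x\}$, the convergence (11) shows that the right-hand side of (8) tends to $0$. This is a contradiction. ∎
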